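\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Res}{Res}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Hilbert irreducibility in a fixed box]{Hilbert irreducibility in a fixed box, for polynomials of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F(x_1,\dotsc,x_n,Y)$ be an integer polynomial of bounded degree and height $H$, and draw the $x_i$ independently from a fixed set $\{0,\dotsc,L\}$, with probabilities bounded below. Suppose that the degree in $x$ is at most $L$, and that separability and the monodromy group survive fixing any $K$ variables. We show that the Galois group is preserved outside an event of probability $O(K^{-1/4+\eps}\log H)$. The implied constant depends on the field of constants of $F$ but not on $n$, and the exponent is optimal. Without these two hypotheses, and in particular on the Boolean cube, Hilbert's theorem holds with error $\delta$ once the box is split into faces of codimension $(H/\delta)^{O(1)}$ and $F$ is suitably represented on each face.
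\end{abstract}

\maketitle

Hilbert's irreducibility theorem is normally applied in a box whose side tends to infinity. We show that, for polynomials of bounded degree, the side may stay fixed if enough variables take part.

Fix $L\ge1$ and $\alpha>0$. Let $\xi=(\xi_1,\dotsc,\xi_n)$ have independent coordinates in $\{0,\dotsc,L\}$, each value having probability at least $\alpha$. A \emph{face} of codimension $K$ is a subset $B$ of the box $\{0,\dotsc,L\}^n$ obtained by prescribing $K$ coordinates. We write $F|_B$ for the result of substituting the prescribed values in $F$. The roots and the Galois group of $F\in\Q[x,Y]$ are those of $F$ as a polynomial in $Y$ over $\Q(x)$, and its \emph{monodromy group} is its Galois group over $\mathbb C(x)$. Its \emph{field of constants} consists of the algebraic numbers in its splitting field. This field is $\Q$ when, for example, the monodromy group is the full symmetric group. The \emph{height} of an integer polynomial is the largest absolute value of a coefficient. We always take $H\ge3$ and $K\ge1$.

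\begin{thm}\label{thm:A}
Let $F\in\Z[x_1,\dotsc,x_n,Y]$ have height at most $H$, total degree at most $L$ in $x$, and degree $m$ in $Y$. Let $G$ be its Galois group and $E$ its field of constants. Assume that for every face $B$ of codimension at most $K$, the polynomial $F|_B$ has $m$ distinct roots and a monodromy group of the same order as that of $F$. Then for every $\eps>0$,
\[
\PP\big(F(\xi,Y)\text{ has $m$ distinct roots and Galois group }G\big)\ge1-CK^{-1/4+\eps}\log H,
\]
where $C$ depends only on $L,m,\alpha,\eps$ and $E$.
\end{thm}

Three examples show what cannot be improved. A hypothesis on faces is needed, because $Y^2-1-x_1(x_2+\dotsb+x_n)$ factors whenever $x_1=0$. The degree cannot be raised to $L+1$, because
\[
Y^2-1-\sum_i x_i(x_i-1)\dotsm(x_i-L)
\]
satisfies the hypothesis on faces with $K=n-2$ and factors at every point of the box. Finally, take $Y^2-\sum_{i\le n}(-1)^ix_i$ with $n$ even, $K=n-1$ and identically distributed $\xi_i$. By the local central limit theorem it factors with probability at least $cK^{-1/4}$.

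The second example arises because a polynomial of degree larger than $L$ is not determined by its values on the box. The next result says that, in bounded degree, the first two examples display the only obstructions. Define the \emph{type} of a polynomial in $Y$ to be the triple consisting of its degree, its number of distinct roots and the order of its Galois group. A specialisation which preserves the type preserves the Galois group as a permutation group, and also the degrees and multiplicities of the irreducible factors (lemma \ref{lem:spec}).

\begin{thm}\label{thm:B}
Let $F\in\Z[x_1,\dotsc,x_n,Y]$ have height at most $H$, total degree at most $d$ in $x$ and degree at most $m$ in $Y$, and let $0<\delta<1$. Then the box can be partitioned into faces of codimension at most $(H/\delta)^C$, where $C=C(d,m,L,\alpha)$, with the following property. For each face $B$ there is a rational polynomial $F_B$, of degree at most $d$ in the free variables, which agrees with $F$ on $B$ and satisfies
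\[
\PP\big(F(\xi,Y)\text{ has the same type as }F_B\,\big|\,\xi\in B\big)\ge1-\delta .
\]
If $d\le L$ then $F_B=F|_B$.
\end{thm}

For squares and higher powers we get the rate of theorem \ref{thm:A} in every box, the Boolean cube included, and the field of constants plays no role.

\begin{thm}\label{thm:C}
Let $W\in\Z[x_1,\dotsc,x_n]$ have degree at most $d$ and height at most $H$, and let $\ell\ge2$ and $\eps>0$. For every $K$ the box can be partitioned into faces of codimension at most $K$ so that, on each face $B$, either $W$ agrees with $V^\ell$ for some $V\in\Q[x]$ of degree at most $d/\ell$, or
\[
\PP\big(W(\xi)\text{ is an $\ell$-th power}\,\big|\,\xi\in B\big)\le CK^{-1/4+\eps}\log H .
\]
Here $C=C(d,\ell,L,\alpha,\eps)$.
\end{thm}

Suppose for instance that $W$ is multilinear, that $\ell\nmid d$, and that $W$ has more than $K$ monomials of degree $d$ in disjoint sets of variables. One of them survives on each face, while $\deg V^\ell<d$. So the first alternative never occurs, and the bound holds without conditioning. Thus if a graph has more than $K$ edge-disjoint triangles and each edge is kept with probability $\frac12$, the number of remaining triangles is a square with probability $O(K^{-1/4+\eps})$.

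Our starting point is the note of Bary-Soroker and Kozma \cite{BKs}, who proved that the determinant of a random matrix with entries $0,\pm1$ is rarely a square. They were looking for a model of the same question for discriminants \cite[\S4]{BK}, on which see the recent work \cite{BBK}. Each of these is an instance of Hilbert's theorem in a fixed box, treated through special features of the polynomial. The theorems above settle the general question in bounded degree, subject to the stated dependence on the height. They do not contain those two instances, where the degree grows.

The known quantitative forms of Hilbert's theorem, from Cohen \cite{Co} and Serre \cite{Se} to the versions with polylogarithmic dependence on the height (see \cite{BPW,BPW2}), save a power of the side of the box. They give no decay when the side is fixed. Polynomial Littlewood--Offord theory \cite{MNV,JKSW,GrK} does work in a fixed box, but it concerns the vanishing of a polynomial, that is, thin sets of type I in Serre's terminology. Our problem is about type II. The extreme case in which a linear form is a square on an entire cube has been studied under the name of Hilbert cubes \cite{DE,CMY}, and there the better bound $O(\log\log H)$ on the dimension is known. We do not remove the factor $\log H$. Doing so in theorem \ref{thm:C} for $d=1$ would show that $N$ terms of any arithmetic progression include $O(N^{1/2+\eps})$ squares, which is Rudin's conjecture up to $\eps$ (see \cite{Kr} for a derivation of that conjecture from $abc$).

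The proof writes the coefficients of $F$, on each face, as polynomials in boundedly many integer polynomials $Q_1,\dotsc,Q_k$. These are jointly equidistributed modulo most products of two primes of size $K^{1/4-\eps}$, so a sieve in dimension $k$ applies. The closest earlier result is that of Gowers and Karam \cite{GK}, who prove equidistribution of high rank polynomials on a restricted alphabet modulo a fixed prime, with a rank threshold depending on the prime. We need a single decomposition over $\Q$, with a threshold independent of the prime, which serves for moduli almost as large as $\sqrt K$. This is lemma \ref{lem:main}, whose proof comes last.

\subsection*{Sieving in bounded dimension}

The letters $C$ and $c$ denote positive constants which may change from line to line and never depend on $n$, $K$, $H$, $h$ or $M$. A rational polynomial has height at most $h$ if multiplying it by some positive integer at most $h$ gives an integer polynomial of height at most $h$. We always take $h\ge3$ and $0<\eps<\frac14$, and we write $t=(t_1,\dotsc,t_k)$. In lemmas \ref{lem:roots}--\ref{lem:primes} the constants depend only on $k$ and $D$. The arguments of this part are classical, and are included because we need their dependence on the height. Types are ordered lexicographically, the zero polynomial having the smallest type.

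\begin{lem}\label{lem:spec}
Let $0\ne\Phi\in\Q[t,Y]$ and let $\varphi$ be a homomorphism from $\Q[t]$ to a field $\kappa$. The type of $\varphi\Phi$ over $\kappa$ is at most the type of $\Phi$. If the degree and the number of distinct roots are preserved, then some bijection of the roots preserves multiplicities and embeds the Galois group of $\varphi\Phi$ in that of $\Phi$. In this case the splitting field of $\varphi\Phi$ contains the field of constants of $\Phi$.
\end{lem}

\begin{proof}
We may assume that $\varphi$ does not kill the leading coefficient $a$. The roots are integral over $\Q[t,1/a]$, so $\varphi$ extends to them and maps them, with multiplicity, onto the roots of $\varphi\Phi$. Suppose distinct roots stay distinct. Let $A$ be obtained from $\Q[t,1/a]$ by inverting the discriminant of the monic squarefree part of $\Phi$. The ring generated over $A$ by the roots is \'etale over $A$, so it is the integral closure of $A$ in the splitting field. In particular it contains the field of constants. The decomposition group of $\ker\varphi$ maps onto the Galois group of the residue field extension \cite[VII, \S2]{La}, which gives the embedding.
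\end{proof}

\begin{lem}\label{lem:roots}
Let $0\ne\Phi\in\Q[t,Y]$ have degree at most $D$ and height at most $h^D$, and let $\mathcal N$ be its splitting field. There exist the following integer polynomials, all of degree at most $C$ and height at most $h^C$:
\begin{enumerate}
\item the monic minimal polynomial $R(t,Y)$ of a generator $z$ of $\mathcal N$ over $\Q(t)$;
\item a nonzero multiple $\Delta(t)$ of $\disc R$;
\item at most $C$ irreducible polynomials $\Psi(t,Y)$, monic of degree at least $2$ in $Y$, which split in $\mathcal N$.
\end{enumerate}
If $\tau\in\Z^k$, $\Delta(\tau)\ne0$ and no $\Psi(\tau,Y)$ has an integer root, then $\Phi(\tau,Y)$ has the type of $\Phi$.
\end{lem}

\begin{proof}
Clear denominators, let $a$ be the leading coefficient, and let $y_1,\dotsc,y_s$ be the distinct roots multiplied by $a$. They are integral over $\Z[t]$. Choose integers $|c_i|\le C$ for which the elements $z_\sigma=\sum c_iy_{\sigma(i)}$, $\sigma\in S_s$, are distinct. With $G$ the Galois group, put $z=z_{\mathrm{id}}$ and
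\[
R=\prod_{\sigma\in G}(Y-z_\sigma),\qquad\Delta=a\cdot\disc R\cdot\prod_{i\ne j}(y_i-y_j).
\]
Since $R$ is irreducible, for every nonempty $U\subsetneq G$ some coefficient of $\prod_{\sigma\in U}(Y-z_\sigma)$ lies outside $\Q(t)$. Let $\Psi_U$ be its minimal polynomial.

By Gelfond's inequality, a factor in $\Z[t,Y]$ of a polynomial of bounded degree and height $h^C$ has height at most $h^C$. This applies to $\prod(Y-y_i)$. It then applies to $R$ and $\Psi_U$, each of which divides a product over $S_s$ whose coefficients are symmetric polynomials in the $y_i$ of bounded degree and height.

If $\Delta(\tau)\ne0$, the degree and the number of roots are preserved. A proper monic factor of $R(\tau,Y)$ over $\Z$ is the specialisation of some $\prod_{\sigma\in U}(Y-z_\sigma)$, and so gives an integer root of $\Psi_U(\tau,Y)$. Under our assumption $R(\tau,Y)$ is therefore irreducible. Its roots lie in the splitting field of $\Phi(\tau,Y)$, which must then have degree at least $|G|$.
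\end{proof}

Let $\mathcal O$ be the integral closure of $\Z[t]$ in $\mathcal N$. Since $\mathcal O\subset\Z[t,z,1/\Delta]$, we have for every prime $p$ and $\tau\in\F_p^k$:
\begin{equation}\label{eq:hom}
\parbox{0.8\textwidth}{if $\Delta(\tau)\ne0$ and $R(\tau,Y)$ has a root in $\F_p$, then $t\mapsto\tau$ extends to a homomorphism $\mathcal O\to\F_p$.}
\end{equation}
For a number field $E$, call $p$ an \emph{$E$-prime} if there is a homomorphism from the ring of integers of $E$ to $\F_p$. This property passes to subfields of $E$. Let $\pi_E(P)$ be the number of $E$-primes in $(P/2,P]$.

\begin{lem}\label{lem:local}
Let $\Psi\in\Z[t,Y]$ be absolutely irreducible, monic of degree at least $2$ in $Y$, of degree at most $D$ and height at most $h^D$. Let $E$ be its field of constants. For all but $C\log h$ of the $E$-primes $p$, there are at least $cp^k$ points $\tau\in\F_p^k$ for which $\Psi(\tau,Y)$ has no root in $\F_p$.
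\end{lem}

\begin{proof}
Apply lemma \ref{lem:roots} to $\Psi$ to get $z$, $R$ and $\Delta$. The minimal polynomial $R_1$ of $z$ over $E(t)$ is absolutely irreducible. It is a monic factor of $R$, so its coefficients are algebraic integers with all conjugates at most $h^C$. By Noether's theorem \cite[Ch.~V, Theorem 2A]{Sch}, absolute irreducibility in a given degree is detected, over any field, by the nonvanishing of one of finitely many fixed integer forms in the coefficients. The nonzero values we obtain have norm at most $h^C$. Hence, outside $C\log h$ primes, the images of $\Psi$ and $R_1$ in $\F_p[t,Y]$ are absolutely irreducible. We also exclude the primes $p\le C$ and those modulo which $\Delta\cdot\disc\Psi$ is the zero polynomial.

Let $\tau$ be uniform in $\F_p^k$, and let $\nu$ be the number of distinct roots of $\Psi(\tau,Y)$ in $\F_p$. By the Lang--Weil estimate \cite[Ch.~V, Theorem 5A]{Sch}, both $\Psi$ and $R_1$ have $p^k+O(p^{k-1/2})$ zeros. The first fact gives $\EE\nu=1+O(p^{-1/2})$. The second shows that with probability at least $c$ the polynomial $R(\tau,Y)$ has a root and $(\Delta\cdot\disc\Psi)(\tau)\ne0$. In that event $\Psi(\tau,Y)$ splits into distinct linear factors by \eqref{eq:hom}, so $\nu\ge2$. Therefore
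\[
\PP(\nu=0)\ge\PP(\nu\ge2)-\EE(\nu-1)\ge c-Cp^{-1/2}.\qedhere
\]
\end{proof}

Call a random vector $X\in\Z^k$ \emph{$(M,h)$-uniform} if the following holds after discarding at most $\log h$ primes. Whenever $P\le M^{1/4-\eps}$ and $q$ is either a remaining prime in $(P/2,P]$ or a product of two distinct such primes, the law of $X$ modulo $q$ is within $1/P$ of uniform in total variation.

\begin{lem}\label{lem:sieve}
Let $X$ be $(M,h)$-uniform, let $E$ be a number field, and let $P\le M^{1/4-\eps}$ satisfy $\pi_E(P)\ge1$. Each of the following events has probability at most $C\log h/\pi_E(P)$, provided the polynomial in it has degree at most $D$ and height at most $h^D$.
\begin{enumerate}
\item $\Delta(X)=0$, where $0\ne\Delta\in\Z[t]$.
\item $\Psi(X,Y)$ has an integer root. Here $\Psi\in\Z[t,Y]$ is irreducible and monic of degree at least $2$ in $Y$, and if it is absolutely irreducible then its field of constants lies in $E$.
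\item $\Phi(X,Y)$ does not have the type of $\Phi$, where $0\ne\Phi\in\Q[t,Y]$ has field of constants contained in $E$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\pi_E(P)/\log h$, and hence $P$, exceeds a large constant. Then at least half of the $E$-primes in $(P/2,P]$ remain after discarding $C\log h$ primes.

For the first event take a remaining prime $p$ modulo which $\Delta$ is not the zero polynomial. The probability is at most $D/p+1/P$.

For the second, suppose first that $\Psi$ is not absolutely irreducible. Its absolutely irreducible factors are conjugate, so a rational zero of one is a zero of all. An integer root is thus a multiple root, and we apply the first clause to $\disc\Psi$. Now let $\Psi$ be absolutely irreducible, and let $\mathcal P$ be the set of remaining $E$-primes in $(P/2,P]$ which are not exceptional in lemma \ref{lem:local}. Let $S$ count the $p\in\mathcal P$ for which $\Psi(X,Y)$ has no root modulo $p$. Then $\EE S\ge c|\mathcal P|$. By the Chinese remainder theorem the events for two different primes have covariance at most $3/P$, so the variance of $S$ is at most $4|\mathcal P|$. An integer root forces $S=0$, and Chebyshev's inequality gives $\PP(S=0)\le C/|\mathcal P|$.

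The third clause follows from the first two and lemma \ref{lem:roots}.
\end{proof}

For fixed $E$ and large $P$ the prime ideal theorem gives $\pi_E(P)\ge c_EP/\log P$. In theorem \ref{thm:B} the field varies with the face, and we use a cruder but uniform bound, obtained by Chebyshev's method.

\begin{lem}\label{lem:primes}
Let $\Phi$ be as in lemma \ref{lem:roots}, with field of constants $E$. For every integer $N\ge h^C$ there is $P\le N^C$ with $\pi_E(P)\ge N^{1/3}$.
\end{lem}

\begin{proof}
Choose $\tau\in\Z^k$ with entries at most $C$ and $\Delta(\tau)\ne0$, and put $g=R(\tau,Y)$. This is a monic integer polynomial of some degree $1\le s\le C$, and its roots have absolute value at most $N/2$. Hence $\Pi=\prod_{N<j\le2N}|g(j)|\ge(N/2)^{sN}$.

Extend the $p$-adic valuation $v$ to the roots of $g$. For a root $\theta$, let $j_\theta\in(N,2N]$ maximise $v(j-\theta)$. For the other $j$ we have $v(j-\theta)\le v(j-j_\theta)$, and these sum to at most $v((N-1)!)\le N/(p-1)$. Also $v(j_\theta-\theta)\le v(g(j_\theta))$. Summing over $\theta$,
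\[
v(\Pi)\log p\le sN\frac{\log p}{p-1}+s^2\log3N .
\]
Over any set of at most $N^{2/5}$ primes, the sum of $\log p/(p-1)$ is at most $\frac12\log N+C$, as one sees by splitting at $\sqrt N$ and using Mertens' estimate. So $\Pi$ has more than $N^{2/5}$ prime factors, each at most $(3N)^s$. By \eqref{eq:hom} they are $E$-primes, except for at most $C\log h$ which divide $\Delta(\tau)$. Some dyadic interval contains $N^{1/3}$ of them.
\end{proof}

\subsection*{Proofs of the theorems}

Here is the decomposition on which everything rests. Its constants depend on $d,m,L,\alpha,\eps$, and in the second clause also on $A$.

\begin{lem}\label{lem:main}
Let $W_0,\dotsc,W_m\in\Z[x]$ have degree at most $d$, where $d\ge1$, and height at most $H$. The box has a partition into faces in which every face $B$ carries numbers $h\ge H$, $M\ge1$ and $k\le C$, integer polynomials $Q=(Q_1,\dotsc,Q_k)$ in the free variables, and polynomials $\Gamma_j\in\Q[t]$ of height at most $h$, such that:
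\begin{itemize}
\item $W_j=\Gamma_j(Q)$ on $B$ for all $j$;
\item every $\Gamma_j$ has weighted degree at most $d$, for some positive integer weights $e_i\ge\deg Q_i$ of the variables $t_i$;
\item conditioned on $\xi\in B$, the vector $Q(\xi)$ is $(M,h)$-uniform.
\end{itemize}
Further, one can arrange either of the following.
\begin{enumerate}
\item Given $K\ge C$, all codimensions are at most $K$, $cK\le M\le K$, and $h\le(HK)^C$.
\item Given a function $A\colon\Z_{\ge0}\to[1,\infty)$, all codimensions are at most $H^C$, and $M\ge h^{A(k)}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of theorem \ref{thm:A}]
We may assume that $K$ is large. Apply the first clause of lemma \ref{lem:main}, with $d=L$, to the coefficients of $F$. Fix a face $B$ and put $\Phi=\sum\Gamma_j(t)Y^j$. The polynomials $F|_B$ and $\Phi(Q(x),Y)$ agree on $B$ and have degree at most $L$ in $x$, so they are equal.

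Let $G_B$ and $E_B$ be the Galois group and the field of constants of $F|_B$. Lemma \ref{lem:spec} gives $|G_B|\le|G|$ and $E\subset E_B$. The two monodromy groups have orders $|G_B|/[E_B:\Q]$ and $|G|/[E:\Q]$, which are equal by assumption. Hence $|G_B|=|G|$ and $E_B=E$.

Now $F|_B$ is a specialisation of $\Phi$ with $m$ distinct roots, and $\deg_Y\Phi\le m$. By lemma \ref{lem:spec} again, the field of constants of $\Phi$ lies in $E$. Apply lemma \ref{lem:sieve} with $P=M^{1/4-\eps}$. Outside an event of conditional probability
\[
C_E\,K^{-1/4+\eps}\log K\log(HK)
\]
the polynomial $F(\xi,Y)=\Phi(Q(\xi),Y)$ has the type of $\Phi$. The type of $F|_B$ lies between these two types, and it is also the type of $F$. So $F(\xi,Y)$ has the type of $F$. Averaging over $B$ and renaming $\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:B}]
Take $\eps=\frac18$ and $D=d+m+1$. Let $C_1(k)$ be the constant of lemma \ref{lem:sieve}. By lemma \ref{lem:primes} there is $C_2(k)\ge1$ such that for every nonzero $\Phi$ of degree at most $D$ and height at most $h^D$, with field of constants $E$, some $P\le h^{C_2(k)}$ satisfies $\pi_E(P)\ge C_1(k)h\log h$.

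Apply the second clause of lemma \ref{lem:main} to the coefficients of $F$, with $A=8C_2$ and with $H/\delta$ in place of $H$. On a face $B$ put $\Phi=\sum\Gamma_jY^j$ and $F_B=\Phi(Q(x),Y)$. If $\Phi=0$ there is nothing to prove. Otherwise $P\le M^{1/8}$, so lemma \ref{lem:sieve} shows that $F(\xi,Y)$ has the type of $\Phi$ with conditional probability at least $1-1/h\ge1-\delta$. The type of $F_B$ lies between the two. When $d\le L$, agreement on $B$ forces $F_B=F|_B$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:C}]
Again we may assume that $K$ is large. Apply the first clause of lemma \ref{lem:main} to $W$, and write $W=\Gamma(Q)$ on a face. If $\Gamma=\Gamma_*^\ell$ in $\Q[t]$, then $\Gamma_*$ has weighted degree at most $d/\ell$ and we take $V=\Gamma_*(Q)$.

Otherwise let $b\le h$ be a common denominator of $\Gamma$. Every irreducible factor $\Psi$ of $Y^\ell-b^\ell\Gamma$ has degree at least $2$ in $Y$, and if $W(\xi)$ is an $\ell$-th power then some $\Psi(Q(\xi),Y)$ has an integer root. Suppose $\Psi$ is absolutely irreducible, with a root $y$. Then $\Q$ is algebraically closed in $\Q(t,y)$, and $\Psi$ splits in $\Q(t,y,\zeta_\ell)$, where $\zeta_\ell$ is a primitive $\ell$-th root of unity. So its field of constants lies in $E=\Q(\zeta_\ell)$. The second clause of lemma \ref{lem:sieve} now applies to every $\Psi$, with this $E$ and $P=M^{1/4-\eps}$, and we rename $\eps$ as before.
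\end{proof}

\subsection*{Multilinear forms}

It remains to prove lemma \ref{lem:main}. Write $\chi_q(x)=\exp(2\pi ix/q)$, $[u]=\{1,\dotsc,u\}$, and $\|\theta\|$ for the distance from $\theta$ to $\Z$. We identify an $e$-linear form $T$ on $\F_p^{V_1}\times\dotsb\times\F_p^{V_e}$ with its array of coefficients, and set
\[
\bias T=\EE\chi_p(T(y_1,\dotsc,y_e)),
\]
where the $y_a$ are independent and uniform. A nonzero linear form has bias $0$, and a bilinear form of rank $\rho$ has bias $p^{-\rho}$. Averaging over one argument gives the indicator that a linear form vanishes. Hence the bias is nonnegative, and it does not decrease when the arguments are composed with linear maps (cf.\ \cite{Lo}). In particular it does not decrease on restricting $T$ to a \emph{block} $I_1\times\dotsb\times I_e$, where $I_a\subset V_a$. Two blocks are \emph{disjoint} if their $a$-th sides are disjoint for every $a$.

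We first show that small bias can be certified by one integer polynomial, simultaneously for all large primes. Consider $s$ arrays $T_1,\dotsc,T_s$ indexed by $[u]^e$. A \emph{matching polynomial of size $u$} is an integer combination of monomials
\[
\prod_{j=1}^uT_{i_j}(\nu_{1j},\dotsc,\nu_{ej})
\]
in which $j\mapsto\nu_{aj}$ is a permutation of $[u]$ for each $a$. A monomial $\prod_jT_{i_j}(j,\dotsc,j)$ is called \emph{diagonal}.

\begin{lem}\label{lem:test}
For all integers $e,s,r\ge1$ there is a matching polynomial $f$, containing a diagonal monomial, with the following property. If $p\ge C(e,s,r)$ and $f(T_1,\dotsc,T_s)\ne0$ in $\F_p$, then $\bias(\sum\lambda_iT_i)\le p^{-r}$ for all nonzero $\lambda\in\F_p^s$.
\end{lem}

\begin{proof}
For $e=1$ take the $s\times s$ determinant. Let $e\ge2$. For an array $U$ indexed by $[2r]^e$, let $\Res U$ be the Macaulay resultant of the $2r$ coordinates of $U(y,\dotsc,y,\cdot)$, which are forms of degree $e-1$ in the $2r$ variables $y$. It is a homogeneous integer polynomial in $U$, equal to $1$ on the unit diagonal array. Suppose $\Res U\ne0$ in $\F_p$. Then, over $\overline{\F}_p$, the cone
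\[
Z=\{(y_1,\dotsc,y_{e-1}):U(y_1,\dotsc,y_{e-1},\cdot)=0\}
\]
meets the $2r$-dimensional subspace $y_1=\dotsb=y_{e-1}$ only at the origin. So each of its components has codimension at least $2r$. By B\'ezout's inequality their degrees sum to at most $(e-1)^{2r}$. A variety of dimension $j$ and degree $D$ has at most $Dp^j$ points over $\F_p$, and $\bias U$ is the density of the $\F_p$-points of $Z$. Hence $\bias U\le((e-1)/p)^{2r}\le p^{-r}$.

Next let $U_1,\dotsc,U_s$ be indexed by $[2rs]^e$, and split $[2rs]$ into $s$ sets $J_1,\dotsc,J_s$ of size $2r$. Let $g(U_1,\dotsc,U_s)$ be the resultant of the $s$ forms
\[
\lambda\mapsto\Res\Big(\sum_i\lambda_iU_i\big|_{J_l^e}\Big),\qquad l\in[s].
\]
It is a homogeneous integer polynomial of some degree $u\ge1$. It is not zero, since it equals $1$ when each $U_i$ is the unit diagonal array supported on $J_i^e$. If $g\ne0$ in $\F_p$, every nontrivial combination of the $U_i$ has a block of bias at most $p^{-r}$, and so has bias at most $p^{-r}$ itself.

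Finally we polarise. Pick a monomial $\prod_{j=1}^uU_{i_j}(\mu_{1j},\dotsc,\mu_{ej})$ of $g$. Let $A_1,\dotsc,A_e$ be $u\times2rs$ matrices of indeterminates, and substitute $U_i=T_i(A_1\,\cdot,\dotsc,A_e\,\cdot)$ in $g$. Let $f$ be the coefficient of $\prod_{a,j}A_a(j,\mu_{aj})$ in the result. This product uses each row of each $A_a$ once, so $f$ is a matching polynomial of size $u$. The diagonal monomial $\prod_jT_{i_j}(j,\dotsc,j)$ arises only from the chosen monomial of $g$, with positive multiplicity, so it occurs in $f$. If $f(T_1,\dotsc,T_s)\ne0$ in $\F_p$, the substituted $g$ is a nonzero polynomial of degree $eu<p$ in the $A_a$. It is therefore nonzero at some matrices over $\F_p$, and for these matrices $\bias(\sum\lambda_iT_i)\le\bias(\sum\lambda_iU_i)\le p^{-r}$.
\end{proof}

Call a random vector \emph{lazy} if its coordinates are independent and each is the difference of two independent fair bits. This is the distribution used in \cite{BKs}, and as there we exploit the positivity of its Fourier transform:
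\begin{equation}\label{eq:lazy}
0\le\EE\chi_q\Big(\sum_i\eta_iv_i\Big)=\prod_i\cos^2\frac{\pi v_i}q\le\exp\Big(-4\sum_i\|v_i/q\|^2\Big).
\end{equation}
The next lemma substitutes a lazy vector for one argument of a form. It loses only an arbitrarily small power of $p$ in the number of blocks, and this is the source of the sharp exponent.

\begin{lem}\label{lem:lazy}
Let $e\ge2$, $0<\gamma<1$, $r\ge1$ and $p\ge C(\gamma,r)$, and put $r'=\gamma r/6$. Suppose the $e$-linear form $T$ has $N\ge p^{4\gamma}$ disjoint blocks of bias at most $p^{-r}$. If $\eta$ is lazy, then with probability at least $1-2p^{-r'}$ the form $T(\eta,\cdot,\dotsc,\cdot)$ has at least $Np^{-4\gamma}$ disjoint blocks of bias at most $p^{-r'}$.
\end{lem}

\begin{proof}
Form $\lfloor N/b\rfloor\ge2Np^{-4\gamma}$ groups of $b=\lceil p^{3\gamma}\rceil$ blocks each. Fix a group. Let $T'$ be obtained from $T$ by restricting each of the arguments $2,\dotsc,e$ to the union of the corresponding sides of the blocks in the group. The first argument is not restricted. Exchanging expectations,
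\begin{equation}\label{eq:swap}
\EE_\eta\bias T'(\eta,\cdot,\dotsc,\cdot)=\EE_{y_2,\dotsc,y_e}\prod_{i\in V_1}\cos^2\frac{\pi v_i}p,
\end{equation}
where the $y_a$ are uniform and $v=T'(\cdot,y_2,\dotsc,y_e)$.

Let $I$ be the first side of a block in the group. Call the block \emph{quiet} if $\|v_i/p\|<p^{-\gamma}$ for all $i\in I$. Given $y_2,\dotsc,y_{e-1}$, let $\rho$ be the rank of the linear map $y_e\mapsto(v_i)_{i\in I}$. Then $\EE p^{-\rho}$ is the bias of $T'$ with its first argument restricted to $I$. The block is a further restriction of this form, so $\EE p^{-\rho}\le p^{-r}$ and $\PP(\rho<r/2)\le p^{-r/2}$. Given $y_2,\dotsc,y_{e-1}$, some $\rho$ of the coordinates $v_i$, $i\in I$, are independent and uniform. Thus the block is quiet with probability at most
\[
p^{-r/2}+(3p^{-\gamma})^{r/2}\le2(3p^{-\gamma})^{r/2}.
\]
If at most half of the $b$ blocks are quiet, then by \eqref{eq:lazy} the product in \eqref{eq:swap} is at most $\exp(-2p^\gamma)$. By Markov's inequality, \eqref{eq:swap} is therefore at most
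\[
4(3p^{-\gamma})^{r/2}+\exp(-2p^\gamma)\le p^{-2r'}.
\]
So the group yields a block of $T(\eta,\cdot,\dotsc,\cdot)$ of bias at most $p^{-r'}$, except with probability $p^{-r'}$. By Markov's inequality once more, at least half of the groups do so, except with probability $2p^{-r'}$.
\end{proof}

\subsection*{Regular systems}

Fix a face, and condition $\xi$ to lie in it. A polynomial is \emph{reduced} if it has degree at most $L$ in each variable. A \emph{system} is a list $Q_1,\dotsc,Q_k$ of reduced integer polynomials in the free variables, with weights $e_i\in[d]$ such that $\deg Q_i\le e_i$. In the next two lemmas the constants depend on $k,d,L,\alpha$ and $\eps$. Put
\[
\gamma=\eps/d,\qquad r=\big\lceil2^d(2k+2)(6/\gamma)^d\big\rceil .
\]
Let $e$ be a weight which occurs, and number the polynomials so that $Q_1,\dotsc,Q_s$ are those of weight $e$. For free variables $v_1,\dotsc,v_e$, not necessarily distinct, the derivative
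\[
T_i(v_1,\dotsc,v_e)=\partial_{v_1}\dotsm\partial_{v_e}Q_i\qquad(i\le s)
\]
is an integer. It does not change when other variables are fixed. A \emph{table} is a matrix $w$ with $e$ rows whose entries are free variables, none appearing more than $L$ times. It defines arrays
\[
T_i^w(\nu_1,\dotsc,\nu_e)=T_i(w_{1\nu_1},\dotsc,w_{e\nu_e}).
\]
Let $f$ be the polynomial of lemma \ref{lem:test} for $e,s,r$, and let $u$ be its size. A table $w$ with $u$ columns is a \emph{witness} if the integer $f(w)=f(T_1^w,\dotsc,T_s^w)$ is nonzero. The system is \emph{$M$-regular} if for each weight which occurs there are $M$ witnesses, no two of which share a variable. The empty system is $M$-regular for every $M$.

\begin{lem}\label{lem:equi}
If $Q$ is an $M$-regular system of height at most $h$, then $Q(\xi)$ is $(M,h^C)$-uniform.
\end{lem}

\begin{proof}
Fix $M$ such witnesses for each weight. Every value $f(w)$ is a nonzero integer of size at most $h^C$, so it has at most $C\log h$ prime factors. Discard the primes which divide more than half of these values for some weight, and also the primes $p\le C$. In total we discard at most $C\log h$ primes.

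Let $P$ and $q$ be as in the definition of uniformity, so that $q\le P^2$ and $M\ge P^{4+16\eps}$. By Fourier inversion it suffices to show that
\begin{equation}\label{eq:fourier}
\Big|\EE\chi_q\Big(\sum_i\lambda_iQ_i(\xi)\Big)\Big|\le CP^{-2k-2}
\end{equation}
for every nonzero $\lambda\in\{0,\dotsc,q-1\}^k$. Let $e$ be the largest weight of a $Q_i$ with $\lambda_i\ne0$, and use the notation above for this weight. Choose a prime $p\mid q$ such that $(\lambda_1,\dotsc,\lambda_s)$ is nonzero modulo $p$. At least $M/2$ of the witnesses of weight $e$ have $p\nmid f(w)$.

The law of each $\xi_v$ dominates $\alpha$ times the law of a sum of $L$ fair bits. We may thus generate $\xi_v$ by tossing a coin which succeeds with probability $\alpha$, and taking a sum of $L$ independent fair bits on success. The witnesses share no variables. By Chernoff's bound, outside an event of probability $\exp(-cM)$, there are at least $cM$ witnesses with $p\nmid f(w)$ all of whose coins succeed. Condition on such an outcome of the coins.

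To each position in each of these witnesses assign one of the $L$ bits of the variable in that position, using no bit twice. This is possible by the definition of a table. Let $V_a$ be the set of bits assigned to positions in row $a$, and condition on all the randomness outside $V_1\cup\dotsb\cup V_e$. Now $\sum\lambda_iQ_i$ is a polynomial of degree at most $e$ in these bits. Taking a difference in each of the $e$ sets $V_a$ kills every monomial which misses one of them. What remains is the integer $e$-linear form $T$ whose coefficient at bits belonging to the variables $v_1,\dotsc,v_e$ is $\sum_{i\le s}\lambda_iT_i(v_1,\dotsc,v_e)$. Hence $e$ applications of the Cauchy--Schwarz inequality give, for the conditional expectation,
\begin{equation}\label{eq:weyl}
\Big|\EE\chi_q\Big(\sum_i\lambda_iQ_i(\xi)\Big)\Big|^{2^e}\le\EE\chi_q\big(T(\eta_1,\dotsc,\eta_e)\big),
\end{equation}
where the $\eta_a$ are independent lazy vectors.

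Each of our witnesses $w$ gives a block on which $T$ equals $\sum_{i\le s}\lambda_iT_i^w$. These blocks are disjoint, and by lemma \ref{lem:test} they have bias at most $p^{-r}$ modulo $p$. Apply lemma \ref{lem:lazy} $e-1$ times. Outside an event of probability
\[
2d\,p^{-r(\gamma/6)^d}\le CP^{-2^d(2k+2)},
\]
the linear form $T(\eta_1,\dotsc,\eta_{e-1},\cdot)$ has at least $cMp^{-4\gamma d}\ge cP^{4+12\eps}$ disjoint blocks of bias less than $1$. It therefore has that many coefficients $v$ not divisible by $p$. Each of them satisfies $\|v/q\|\ge P^{-2}$, so by \eqref{eq:lazy} the expectation over $\eta_e$ is at most $\exp(-cP^{12\eps})$. The right-hand side of \eqref{eq:weyl} is thus at most $CP^{-2^d(2k+2)}$. Since $e\le d$, this proves \eqref{eq:fourier}.
\end{proof}

A system which is not regular can be simplified. Regularisation by lowering degrees goes back to Schmidt \cite{Sch85} and Green and Tao \cite{GT}, and Kane \cite{Ka} combined it with fixing variables on the cube. To keep the coefficients rational and of controlled height we differentiate the equation $f=0$, a device we take from Bik, Draisma and Eggermont \cite{BDE} and Draisma and Karam \cite{DK}.

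We need to know that heights behave well regardless of $n$. A monomial of degree at most $d$ has boundedly many factorisations, so the height of a product of degree at most $d$ is at most $C$ times the product of the heights. Fixing $N\ge1$ variables multiplies the height by at most $CN^d$. Finally, reduction modulo the polynomials $x_v(x_v-1)\dotsm(x_v-L)$ replaces a monomial by a bounded integer combination of monomials in exactly the same variables, so it multiplies the height by at most $C$.

\begin{lem}\label{lem:step}
Let $Q$ be a system of height at most $h$ which is not $M$-regular. Then there is a set of at most $CM$ free variables such that, however they are fixed, the following holds on the resulting face. One can restrict $Q$ to the face, delete one polynomial, of weight $e$ say, and add at most $C$ polynomials of smaller weights, to obtain a system $Q'$ for which the deleted polynomial agrees with $\Gamma(Q')$. Here $\Gamma$ is a rational polynomial of weighted degree at most $e$, and $\Gamma$ and $Q'$ have height at most $(hM)^C$.
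\end{lem}

\begin{proof}
Let $e$ be a weight for which regularity fails. Take a maximal family of witnesses sharing no variables. It involves at most $euM$ variables, and the set $V$ of all other free variables contains no witness.

Let $\prod_jT_{i_j}(j,\dotsc,j)$ be a diagonal monomial of $f$. Put $f_u=f$, and let $f_{j-1}$ be the coefficient of $T_{i_j}(j,\dotsc,j)$ in $f_j$. Then $f_j$ is a matching polynomial of size $j$, and $f_0$ is a nonzero constant. Since $f_u$ vanishes on all tables in $V$, there is a least $j\ge1$ such that $f_j$ vanishes on all tables in $V$ with $j$ columns (possibly because there are none). Choose a table $w$ in $V$ with $j-1$ columns and $f_{j-1}(w)\ne0$. Let $V'$ consist of the variables in $V$ which do not appear in $w$. We fix all the variables outside $V'$, and continue to write $Q_i$ for the restricted polynomials.

Append to $w$ an arbitrary column $v=(v_1,\dotsc,v_e)\in(V')^e$, and put $x^v=x_{v_1}\dotsm x_{v_e}$. The formula defining $f_j(w,v)$ makes sense even if the result is not a table. Consider
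\[
\Sigma=\sum_{v\in(V')^e}f_j(w,v)\,x^v .
\]
If no variable occurs more than $L$ times in $v$, then $(w,v)$ is a table and its term vanishes. So every monomial of $\Sigma$ is divisible by the $(L+1)$-th power of a variable, and $\Sigma$ agrees on the face with a polynomial of degree less than $e$.

Now compute $\Sigma$ one monomial of $f_j$ at a time. The monomials having a factor $T_i(j,\dotsc,j)$ contribute $\sum_ig_iT_i(v)$ to $f_j(w,v)$. Here the $g_i$ are integers of size at most $h^C$, and $g_{i_j}=f_{j-1}(w)\ne0$. Their contribution to $\Sigma$ is the part of degree $e$ of $e!\sum_ig_iQ_i$.

In any other monomial, the $e$ entries of the last column are distributed among at least two factors, each entry going to exactly one. The sum over $v$ therefore splits as a product. A factor which receives the entries in the rows $J\subsetneq[e]$, $J\ne\emptyset$, gives the form
\[
\sum_{(v_a)_{a\in J}}T_i\big((v_a)_{a\in J},\text{ certain entries of }w\big)\prod_{a\in J}x_{v_a}.
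\]
This form has degree $|J|<e$ and height at most $Ch$, and it is reduced because $Q_i$ is. Give it weight $|J|$. A factor which receives no entry of the last column is an integer of size at most $Ch$.

Let $S_1,\dotsc,S_l$, $l\le C$, be all the forms that arise. We have found an integer polynomial $\Theta$, of weighted degree at most $e$ and height at most $h^C$, such that on the face
\[
e!\sum_{i\le s}g_iQ_i+\Theta(S_1,\dotsc,S_l)=S_0,
\]
where $S_0$ is a reduced integer polynomial of degree less than $e$. By the remarks before the lemma, $S_0$ has height at most $(hM)^C$. Delete $Q_{i_j}$, add $S_1,\dotsc,S_l$, and add $S_0$ with weight $e-1$. (If $e=1$, then $l=0$, $S_0$ is a constant and nothing is added.) Solving the last identity for $Q_{i_j}$ gives $\Gamma$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:main}]
Start on the whole box, with the system formed by the reductions of $W_0,\dotsc,W_m$, all of weight $d$. At each stage we have a face, a system $Q$ of some length $k$, expressions $W_j=\Gamma_j(Q)$ of weighted degree at most $d$, and a bound $h_0\ge H$ for the heights of $Q$ and the $\Gamma_j$. We choose a positive integer $M$ by a rule given below. If $Q$ is $M$-regular we stop. Lemma \ref{lem:equi} then shows that $Q(\xi)$ is $(M,h)$-uniform with $h=h_0^{C_3(k)}$, for some $C_3(k)\ge1$. Otherwise we split the face by lemma \ref{lem:step}, substitute $\Gamma$ in the $\Gamma_j$, and continue on every piece.

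Let $k_e$ be the number of polynomials of weight $e$. Each step decreases $(k_d,\dotsc,k_1)$ lexicographically, and increases $k$ by an amount bounded in terms of $k$. The sequences of vectors obeying these two rules form a finitely branching tree with no infinite path, which is finite by K\"onig's lemma. Hence the number of steps and all the values of $k$ are at most $C$, however $M$ is chosen. Each step fixes at most $CM$ variables and replaces $h_0$ by $(h_0M)^C$.

For the first clause use $M=\lfloor K/C_0\rfloor$ at every stage, with $C_0$ a sufficiently large constant. The codimension is then at most $K$, and $h\le(HK)^C$. For the second use $M=\lceil h_0^{C_3(k)A(k)}\rceil$. Then $h_0$ and $M$ remain at most $H^C$ throughout, as does the codimension, and $M\ge h^{A(k)}$ when we stop.
\end{proof}

\end{document}
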